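# A Dimension-Free Cover–Hart Theorem for the Decision List Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove dimension-free guarantees for decision lists of balls centered on training examples. For every distribution on the unit ball of $\mathbb R^n$, a list built in one pass over $m$ examples has expected error at most $2R_\sigma(1-R_\sigma)+e^{1/\sigma^2}/m$. Here $R_\sigma$ is the Bayes error after Gaussian noise of variance $\sigma^2$ is added to each coordinate. The factor of two can be removed at the rate $1/(\sigma^2\ln m)$, which is optimal for such lists. We also show that the original greedy algorithm learns whatever a support vector machine with a radial kernel separates with a large margin. In contrast, the set covering machine and nearest neighbor rules can need exponentially many examples in $n$ on large-margin problems.

## 1 Introduction

Sokolova, Marchand, Japkowicz and Shawe-Taylor (2003) proposed the decision list machine (DLM), which classifies a point with an ordered list of balls centered on training examples. They wanted to know whether such lists are worth more than the conjunctions and disjunctions of the set covering machine (SCM) of Marchand and Shawe-Taylor (2002), and whether they can replace the support vector machine (SVM). Their evidence was experimental. Their compression bound shows that a short, accurate list generalizes, but not when one exists or can be found.

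The theory of prototype classifiers suggests pessimism. The nearest neighbor rule has limiting error at most $2R_0(1-R_0)$, where $R_0$ is the Bayes error (Cover and Hart, 1967). However, finite-sample guarantees for it and its relatives involve covering numbers or the probabilities of small balls (Kulkarni and Posner, 1995; Chaudhuri and Dasgupta, 2014; Kontorovich, Sabato and Weiss, 2017). These deteriorate exponentially with the dimension.

We show that the dimension disappears if the *nearest* example is replaced by the *first* example whose ball contains the test point. The benchmark is the Bayes error $R_\sigma$ under Gaussian input noise, which is small on large-margin problems. The main step is an exact coupling: the test point and the center that captures it share one noisy observation, even when they are far apart. From this we obtain a finite-sample Cover–Hart bound (Theorem 1), a version without the factor of two (Theorem 2), and lower bounds for both (Theorems 3 and 4). We then answer the two questions above (Theorems 5 and 6).

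Dimension-free learning is well known for other hypotheses, such as weighted votes of similarities (Balcan and Blum, 2006). One can also approach $R_\sigma$ by adding noise to the test point and estimating the smoothed class densities; see Goldfeld et al. (2020) for such estimates. Our contribution is that comparing single distances with thresholds suffices, provided that the comparisons are ordered. The price is exponential in $1/\sigma^2$, and we show that it is necessary.

## 2 The Decision List Machine with Random Radii

An example is a pair $z=(x,y)$ with $x$ in a bounded Borel set $\mathcal X\subset\mathbb R^n$ and $y\in\{-1,1\}$. The training set $S=(z_1,\dots,z_m)$ is drawn i.i.d. from a distribution $\mu$, and $\mathrm{er}(f)=\mu\{f(x)\ne y\}$. Balls are closed and, unless stated otherwise, Euclidean.

A *rule* consists of a region and an output. The region is a ball centered on a training input, or the complement of such a ball. A *list over $S$* is a sequence of $r$ rules with outputs $b_1,\dots,b_r$, followed by a default $b_{r+1}$. A point receives the output of the first rule whose region contains it, or the default if there is none. This divides the space into $r+1$ *cells*.

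The algorithm **BuildDLM** of Sokolova et al. (2003) considers balls that output the label of their center and complements that output the opposite label. The radii range over all distances from the center to training inputs, including zero. With a penalty $p$ for both classes, a rule that covers $c$ of the remaining examples and misclassifies $e$ of them has *usefulness* $c-(1+p)e$. The algorithm repeatedly appends a most useful rule and removes the examples it covers. It stops after $s$ rules, or when at most one class remains. We take the default to be the majority label of the remaining examples.

We first analyze the simpler algorithm of Figure 1. It is the leader algorithm of Hartigan (1975) with random radii, a device borrowed from metric decompositions (Linial and Saks, 1993; Bartal, 1996).

---

**Algorithm RandomDLM$(S,\sigma)$**

Input: A training sequence $S$ and a scale $\sigma>0$.

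Output: A list $f$ over $S$.

Initialization: $f$ has no rules and an arbitrary default.

1. Draw independent radii $\rho_1,\dots,\rho_m$ with $P\{\rho_i\ge t\}=e^{-t^2/(2\sigma^2)}$ for $t\ge0$.
2. For $i=1,\dots,m$: if $x_i$ lies in no ball of $f$, append the ball with center $x_i$, radius $\rho_i$ and output $y_i$.
3. Return $f$.

Figure 1: A one-pass learning algorithm for the DLM

---

## 3 Data-Dependent Balls and Gaussian Noise

Let $(X,Y)\sim\mu$, and let $G$ be an independent standard Gaussian vector. Define
$$R_\sigma\stackrel{\rm def}{=}\min_f P\{f(X+\sigma G)\ne Y\},$$
where $f$ ranges over all measurable classifiers. As $\sigma\to0$, this decreases to $R_0$.

Let $K_\sigma(x,x')=e^{-\|x-x'\|^2/(2\sigma^2)}$. The *energy* of a finite measure $\nu$ on inputs or on examples, and the *capacity* of $\mathcal X$, are
$$\mathcal E_\sigma(\nu)\stackrel{\rm def}{=}\iint K_\sigma(x,x')\,d\nu\,d\nu,\qquad D_\sigma(\mathcal X)\stackrel{\rm def}{=}\sup_\nu\frac1{\mathcal E_\sigma(\nu)},$$
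where the supremum is over probability measures on $\mathcal X$. If $N$ balls of radius $\rho$ cover $\mathcal X$, then
$$D_\sigma(\mathcal X)\le Ne^{\rho^2/\sigma^2}.\tag{1}$$
To see this, split $\mathcal X$ into $N$ parts $\mathcal X_j$, each inside one ball. Two i.i.d. points of a part have mean squared distance at most $2\rho^2$. Jensen's inequality therefore gives $\mathcal E_\sigma(\nu)\ge e^{-\rho^2/\sigma^2}\sum_j\nu(\mathcal X_j)^2\ge e^{-\rho^2/\sigma^2}/N$. In particular, the capacity is at most $e$ times the covering number at scale $\sigma$, and at most $e^{1/\sigma^2}$ in the unit ball of any dimension.

The noise has length about $\sigma\sqrt n$, but large-margin classifiers tolerate it. Let $f$ be any Boolean function of $k$ halfspaces. Say that $(x,y)$ has *margin* $\gamma$ if $f(x)=y$ and $x$ is at distance at least $\gamma$ from all $k$ hyperplanes. A union bound then gives $P\{f(x+\sigma G)\ne y\}\le ke^{-\gamma^2/(2\sigma^2)}$. Hence, in the unit ball,
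$$\sigma^2=\frac{\gamma^2}{2\ln(k/\epsilon)}\quad\text{gives}\quad P\{f(x+\sigma G)\ne y\}\le\epsilon\quad\text{and}\quad D_\sigma\le(k/\epsilon)^{2/\gamma^2}.\tag{2}$$

We now relate balls to noise. Call random examples $Z=(X,Y)$ and $Z'=(X',Y')$ *$\sigma$-coupled* if their joint law can be realized together with random elements $T$ and $W$ such that

* (i) given $(T,W)$, the examples $Z$ and $Z'$ are independent and identically distributed;
* (ii) $W-X$ has law $N(0,\sigma^2I)$ and is independent of $Z$.

By (i), property (ii) also holds for $Z'$. Thus $W$ is a noisy observation of both points at once.

**Lemma 1** *Let $\nu$ be any nonzero finite measure on examples. A pair with law $K_\sigma(x,x')\,\nu(dz)\,\nu(dz')/\mathcal E_\sigma(\nu)$ is $\sigma$-coupled.*

**Proof** Put $\psi(t)=\int e^{-\|t-x\|^2/\sigma^2}\nu(dz)$, and draw $T\in\mathbb R^n$ with density proportional to $\psi^2$. Given $T$, draw three independent examples $Z,Z',Z''$ from the law $e^{-\|T-x\|^2/\sigma^2}\nu(dz)/\psi(T)$.

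With respect to $\nu(dz)\,\nu(dz'')\,dt$, the density of $(Z,Z'',T)$ is proportional to
$$e^{-(\|t-x\|^2+\|t-x''\|^2)/\sigma^2}=K_\sigma(x,x'')\exp\Big(-\frac2{\sigma^2}\Big\|t-\frac{x+x''}2\Big\|^2\Big).$$
So $(Z,Z'')$ has the required law, and by symmetry so does $(Z,Z')$. The same formula shows that $T=(X+X''+\sigma G)/2$, where $G$ is standard Gaussian and independent of $(Z,Z'')$.

Now reflect the third point through $T$:
$$W\stackrel{\rm def}{=}2T-X''=X+\sigma G.$$
This gives (ii). Conditioning on $(T,W)$ is the same as conditioning on $(T,X'')$, which leaves $Z$ and $Z'$ i.i.d. This gives (i). ∎

Since the lemma assumes nothing about $\nu$, it applies to whatever part of the distribution the earlier balls have left uncovered.

**Lemma 2** *Run* **RandomDLM**$(S,\sigma)$, *and let $Z\sim\mu$ be an independent test example. Let $Z'$ be the training example at the center of the first ball containing $X$, with $Z'=Z$ if there is no such ball. Then $(Z,Z')$ is $\sigma$-coupled. Moreover, for any $D\ge D_\sigma(\mathcal X)$,*
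$$P\{\text{no ball contains }X\}\le\frac D{D+m},\qquad E\,r\le1+D\ln\Big(1+\frac mD\Big).$$

**Proof** Let $U_i$ be the set of inputs left uncovered after $i$ steps, and let $\mu_i$ be the restriction of $\mu$ to examples with input in $U_i$. Step $i$ is the first to cover $X$ exactly when $X\in U_{i-1}$, $X_i\in U_{i-1}$ and $\rho_i\ge\|X-X_i\|$. The objects $Z$, $Z_i$, $\rho_i$ and $U_{i-1}$ are independent. On this event, $(Z,Z')$ therefore has the sub-probability law
$$E\big[K_\sigma(x,x')\,\mu_{i-1}(dz)\,\mu_{i-1}(dz')\big].\tag{3}$$

Hence the law of $(Z,Z')$ is a mixture of laws from Lemma 1 and of one law with $Z'=Z$. The latter is $\sigma$-coupled, with $T=Z$. The construction in Lemma 1 is measurable in $\nu$, so we can perform it in each component and append the mixing variable to $T$. Properties (i) and (ii) then hold for the mixture.

Let $|\mu_i|$ be the total mass of $\mu_i$, and put $u_i=E|\mu_i|$. Taking the total mass in (3),
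$$u_{i-1}-u_i=E\,\mathcal E_\sigma(\mu_{i-1})\ge E\big[|\mu_{i-1}|^2\big]/D\ge u_{i-1}^2/D.$$
Thus $u_i\le u_{i-1}/(1+u_{i-1}/D)$, and induction from $u_0=1$ gives $u_i\le D/(D+i)$. Finally, step $i$ appends a ball with probability $u_{i-1}$, and summing over $i$ bounds $E\,r$. ∎

## 4 Bounds on the Generalization Error

Cover and Hart use the fact that, in the limit, a point and its neighbor have conditionally i.i.d. labels. Lemma 2 supplies this property at every sample size. Expectations below are over the sample and the radii.

**Theorem 1** *For every distribution on $\mathcal X\times\{-1,1\}$, every $\sigma>0$ and every $m\ge1$, the list $f$ returned by* **RandomDLM**$(S,\sigma)$ *satisfies*
$$E\,\mathrm{er}(f)\le2R_\sigma(1-R_\sigma)+\frac{D_\sigma(\mathcal X)}m.$$
*In the unit ball of any dimension, the last term is at most $e^{1/\sigma^2}/m$, and the expected number of balls is at most $1+e^{1/\sigma^2}\ln(1+m)$.*

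**Proof** Take the coupling of Lemma 2. The list errs only if $Y\ne Y'$ or no ball contains $X$. Let $q$ be the smaller of the two conditional probabilities $P\{Y=\pm1\mid T,W\}$. Given $(T,W)$, every function of $W$ mispredicts $Y$ with probability at least $q$. So (ii) gives $Eq\le R_\sigma\le1/2$. By (i) and Jensen's inequality,
$$P\{Y\ne Y'\}=E[2q(1-q)]\le2R_\sigma(1-R_\sigma).$$
The rest follows from Lemma 2 and (1). ∎

For example, suppose that a distribution in the unit ball has margin $\gamma$ for some function of $k$ halfspaces, except on a set of probability $\eta$. By (2), a sample of size $\epsilon^{-1}(k/\epsilon)^{2/\gamma^2}$ gives expected error at most $2\eta+3\epsilon$.

To remove the factor of two, we keep the balls and change the outputs. The resulting list competes with all noise levels simultaneously.

**Theorem 2** *Run* **RandomDLM**$(S,\tau)$, *and relabel each cell by a majority vote of $m$ further examples. For every $\sigma>0$ and $D\ge D_\tau(\mathcal X)$, the resulting list $f$ satisfies*
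$$E\,\mathrm{er}(f)\le R_\sigma+\frac{9\tau^2}{4\sigma^2}+\frac Dm+\sqrt{\frac{2+D\ln(1+m/D)}m}.$$
*In the unit ball, the choice $\tau^2=2/\ln m$ gives, with an absolute implied constant,*
$$E\,\mathrm{er}(f)\le\inf_{\sigma>0}\Big(R_\sigma+\frac9{2\sigma^2\ln m}\Big)+O\big(m^{-1/4}\sqrt{\ln m}\big).$$

**Proof** We may assume that $\theta=\tau^2/\sigma^2<1$. Let $f^*$ attain $R_\sigma$, and define
$$h(w)=Ef^*\big(w+\sqrt{\sigma^2-\tau^2}\,G\big),\qquad F(x)=Eh(x+\tau G)=Ef^*(x+\sigma G).$$
By Mehler's formula, passing from $g\mapsto f^*(x+\sigma g)$ to $g\mapsto h(x+\tau g)$ multiplies the Hermite component of degree $j$ by $\theta^{j/2}$. Hence
$$E\big(h(x+\tau G)-F(x)\big)^2\le\theta\,\mathrm{Var}\,f^*(x+\sigma G)=\theta\big(1-F(x)^2\big).\tag{4}$$

We first show that good outputs exist. For $|t|\le1$, let $a(t,y)=t+y(1-t^2)/2$. This function takes values in $[-1,1]$ and is 2-Lipschitz in $t$. Give the ball centered on $(x_i,y_i)$ a random output with mean $a(F(x_i),y_i)$. Take the $\tau$-coupling of Lemma 2, and write $F'=F(X')$. The expected error with these outputs is at most
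$$\tfrac12\big(1-E[Ya(F',Y')]\big)+D/m.$$

Put $H=h(W)$, $\Delta=|H-F'|$ and $Q=E[Y\mid T,W]=E[Y'\mid T,W]$. Then
$$\begin{aligned}
E[Ya(F',Y')]&=E[Qa(F',Y')]\\
&\ge E[Qa(H,Y')]-2E[|Q|\Delta]\\
&=E[QH]+E\big[\tfrac12Q^2(1-H^2)-2|Q|\Delta\big]\\
&\ge E[QH]+E\big[\tfrac12Q^2(1-F'^2)-3|Q|\Delta\big]\\
&\ge E[QH]-\tfrac92E\big[\Delta^2/(1-F'^2)\big].
\end{aligned}$$
The first line uses (i). The fourth uses $|H^2-F'^2|\le2\Delta$ and $Q^2\le|Q|$. The last minimizes a quadratic in $|Q|$. On the event $F'^2=1$, inequality (4) gives $\Delta=0$ almost surely, and we read the ratio as zero.

By (ii) for $Z$, we have $E[QH]=E[YF(X)]=1-2R_\sigma$. By (ii) for $Z'$ and (4), the last expectation is at most $\theta$. So the best labeling of the cells has expected error at most $R_\sigma+9\theta/4+D/m$.

It remains to account for the vote. Fix the balls. For a cell $C$, let $v_C=E[Y\mathbf 1_C(X)]$, and let $\hat v_C$ be its empirical value on the new examples. Compared with the best label for $C$, the vote loses at most $|\hat v_C-v_C|$, whose mean is at most $\sqrt{P\{X\in C\}/m}$. These terms sum to at most $\sqrt{(r+1)/m}$. Jensen's inequality and Lemma 2 give the first bound. For the second, take $D=\sqrt m$. ∎

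## 5 Lower Bounds

Theorem 1 reaches error $2R_\sigma+\epsilon$ with $D_\sigma(\mathcal X)/\epsilon$ examples. For constant $\epsilon$, no learning algorithm improves on this on any domain, up to constants and a factor of two in $\sigma$. The proof is the random coding argument of information theory (Gallager, 1968).

**Theorem 3** *Let $1\le m<D_{2\sigma}(\mathcal X)/64$. For every learning algorithm, there is a distribution on $\mathcal X\times\{-1,1\}$ on which its expected error with $m$ examples is at least $2R_\sigma+1/4$.*

**Proof** Choose a probability measure $\nu$ on $\mathcal X$ with $\mathcal E_{2\sigma}(\nu)\le1/(64m)$. Draw $4m$ independent points from $\nu$, give them independent uniform labels, and let $\mu$ be uniform on these examples.

The point $x_i+\sigma G$ is at least as close to $x_j$ as to $x_i$ with probability at most $K_{2\sigma}(x_i,x_j)$. Predicting the label of the nearest of the $4m$ points thus shows that $ER_\sigma\le4m\,\mathcal E_{2\sigma}(\nu)\le1/16$.

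With probability at least $3/4$, the index of the test example does not occur in the training set. Its label is then independent of everything the learner sees. So the average error is at least $3/8$, and some realization of $\mu$ satisfies the claim. ∎

The uniform measure on an orthonormal basis has $\mathcal E_{2\sigma}\le1/n+e^{-1/(4\sigma^2)}$. In a unit ball of large dimension, every learner therefore needs $e^{\Omega(1/\sigma^2)}$ examples.

Next we show that the logarithmic rate in Theorem 2 is inherent to data-dependent balls, even when the target is one halfspace. The argument is in the spirit of Nazarov's (2003) bound on the Gaussian perimeter of a polytope, but it must handle lists of unlimited length.

**Theorem 4** *There is an absolute constant $C\ge1$ with the following property. For $m\ge3$ and $0<\gamma\le1/2$, there is a distribution on a unit sphere, separated by a hyperplane with margin $\gamma$, on which every algorithm that returns a list $f$ over $S$ has*
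$$E\,\mathrm{er}(f)\ge\tfrac12-C\gamma^2\ln m-3/m.$$
*If $\sigma^2\ln m\ge1$, a suitable $\gamma$ gives $E\,\mathrm{er}(f)\ge R_\sigma+1/(36C\sigma^2\ln m)-3/m$.*

**Proof** Let $l=\lceil48\ln m\rceil$. Independently draw a uniform label $Y$, a standard Gaussian $g\in\mathbb R^l$, and a uniform standard basis vector $e_J$ of $\mathbb R^{m^2}$. Put $\bar g=g$ if $\|g\|^2\le3l$, and $\bar g=0$ otherwise. Define the unit vector
$$X=\Big(\gamma Y,\ \frac{\bar g}{2\sqrt l},\ \sqrt{1-\gamma^2-\frac{\|\bar g\|^2}{4l}}\;e_J\Big).$$

Each of the events $\|g\|^2<l/2$ and $\|g\|^2>3l$ has probability at most $e^{-l/16}\le m^{-3}$. We also use the standard bound
$$P\{|\langle\xi,v\rangle|>t\}\le2e^{-lt^2/2}\tag{5}$$
for a uniform unit vector $\xi\in\mathbb R^l$ and a fixed unit vector $v$. With probability at least $1-1/m$, the training set therefore has $l/2\le\|g_j\|^2\le3l$ for all $j$, and its directions $v_j=g_j/\|g_j\|$ satisfy $|\langle v_j,v_k\rangle|\le1/2$ for $j\ne k$. Fix such a training set and any list over it.

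Outside an event of probability at most $2/m$, the test example has $\bar g=g$ and an index $J$ not seen in training. In that case
$$\langle X,x_j\rangle=\frac{\|g_j\|}{4l}\big(\langle g,v_j\rangle+Y\beta(v_j)\big),\qquad\text{where }\ \beta(\pm v_j)\stackrel{\rm def}{=}\pm\frac{4l\gamma^2y_j}{\|g_j\|}.$$
Let $V=\{\pm v_j\}$ and $\beta_0=6\gamma^2\sqrt l$, so that $|\beta|\le\beta_0$ on $V$. On the sphere, balls and their complements are halfspaces. Up to null sets, rule $i$ thus becomes the test
$$\langle g,w_i\rangle+Y\beta(w_i)\ge t_i$$
for some $w_i\in V$ and $t_i\in\mathbb R$. Using these tests for all test examples changes the error by at most $2/m$.

For $y=\pm1$, let $C_1^y,\dots,C_{r+1}^y\subseteq\mathbb R^l$ be the cells obtained when $Y=y$. Let $C_i^0$ be the cells of the reference tests $\langle g,w_i\rangle-3\beta_0\ge t_i$. Clearly $C_{r+1}^y\subseteq C_{r+1}^0$. For $i\le r$, we claim that
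$$C_i^y+\lambda w_i\subseteq C_i^0,\qquad\text{where }\lambda=3\beta_0+y\beta(w_i)\in[2\beta_0,4\beta_0].$$
Indeed, let $g\in C_i^y$ and $g'=g+\lambda w_i$. If $w_k=w_i$, then $\langle g',w_k\rangle-3\beta_0=\langle g,w_k\rangle+y\beta(w_k)$. Otherwise $\langle w_i,w_k\rangle\le1/2$, and
$$\langle g',w_k\rangle-3\beta_0\le\langle g,w_k\rangle-\beta_0\le\langle g,w_k\rangle+y\beta(w_k).$$
So $g'$ passes reference test $i$ and fails all the earlier ones, as claimed.

Let $\Gamma$ be the standard Gaussian measure, and put $M(g)=\max_{w\in V}\langle g,w\rangle\ge0$. Translation by $\lambda w_i$ multiplies the Gaussian density by $e^{-\lambda\langle g,w_i\rangle-\lambda^2/2}$. Since $e^{-t}\ge1-t$, for all $i$ and $y$ we obtain
$$\Gamma(C_i^0)\ge\Gamma(C_i^y)-\int_{C_i^y}(4\beta_0M+8\beta_0^2)\,d\Gamma.$$
Each of the three families of cells is a partition, and $EM\le\sqrt{2\ln(2m)}$. The probability of a correct prediction is therefore
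$$\frac12\sum_{i=1}^{r+1}\Gamma(C_i^{b_i})\le\frac12+4\beta_0\sqrt{2\ln(2m)}+8\beta_0^2\le\frac12+C\gamma^2\ln m.$$
Adding the two exceptional probabilities proves the first claim.

For $\gamma\le\sigma$, predicting the sign of the first coordinate shows that $R_\sigma\le\frac12-\gamma/(3\sigma)$. Taking $\gamma=1/(6C\sigma\ln m)$ proves the second claim. ∎

For each fixed $\sigma$, Theorems 2 and 4 show that the minimax excess error over $R_\sigma$ of lists over $S$, in unit balls of unrestricted dimension, has order $1/(\sigma^2\ln m)$ as $m\to\infty$.

## 6 Comparison with the SVM, the SCM and Nearest Neighbors

We now return to **BuildDLM**. It uses only the order of the distances, so the scale and the feature map in the next theorem appear only in the analysis.

**Theorem 5** *Let $0<\epsilon<1/4$, and let $S$ be a training set in a space with metric $d$. Let $\phi$ map its inputs into a Euclidean space so that $\|\phi(x)-\phi(x')\|$ is a nondecreasing function of $d(x,x')$. Suppose that some $\sigma>0$ and some classifier $f^*$ satisfy*
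$$P\{f^*(\phi(x_i)+\sigma G)\ne y_i\}\le\epsilon\quad\text{for all }i.$$
*Let $D\ge D_\sigma(\{\phi(x_1),\dots,\phi(x_m)\})$. Then* **BuildDLM** *with $d$-balls, penalty $p=1/(4\epsilon)-1$ and stopping point $s=\lceil2D\ln(1/\epsilon)\rceil$ makes at most $5\epsilon m$ training errors. This holds with or without complements of balls.*

**Proof** Consider a step at which $m'$ examples remain, and let $\nu$ be the uniform distribution on their labeled images under $\phi$. Draw a center from $\nu$ and a radius as in Figure 1. By monotonicity, this ball covers the same training examples as some $d$-ball with the same center. It therefore defines a candidate rule.

On average, the rule covers $m'\mathcal E_\sigma(\nu)$ remaining examples. On average it misclassifies $m'\mathcal E_\sigma(\nu)P\{Y\ne Y'\}$ of them, where $(Z,Z')$ is the pair of Lemma 1. That lemma gives
$$P\{Y\ne Y'\}\le P\{f^*(W)\ne Y\}+P\{f^*(W)\ne Y'\}\le2\epsilon.$$
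Since $1+p=1/(4\epsilon)$, the average usefulness is at least $m'\mathcal E_\sigma(\nu)/2\ge m'/(2D)$.

The greedy rule is at least this useful. It therefore covers at least $m'/(2D)$ examples and misclassifies at most a fraction $4\epsilon$ of those it covers. All the rules together make at most $4\epsilon m$ errors. At termination, either at most one class remains, or at most $m(1-1/(2D))^s\le\epsilon m$ examples remain. So the default makes at most $\epsilon m$ errors. ∎

Generalization follows by the usual compression argument (Floyd and Warmuth, 1995). A rule is specified by two sample indices and one bit, so there are at most $4(2m^2)^s$ descriptions of lists. Fix $s\le m/4$, and apply Hoeffding's inequality to the examples not used in each description. With probability at least $1-\delta$, every such list with at most $5\epsilon m$ training errors satisfies
$$\mathrm{er}(f)\le10\epsilon+\sqrt{\frac{s\ln(2m^2)+\ln(4/\delta)}m}.$$

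Now let $\kappa$ be any positive semidefinite kernel that is a nonincreasing function of $d$, with $\kappa(x,x)=1$. Its feature map satisfies the monotonicity condition of Theorem 5. Examples are the radial basis kernel of any width for the $L_2$ metric, and the Laplace kernel for the $L_1$ metric. By (2), *if an SVM with any such kernel separates $S$ with margin $\gamma$, then* **BuildDLM** *reaches training error $5\epsilon$ with at most $\lceil2\epsilon^{-2/\gamma^2}\ln(1/\epsilon)\rceil$ balls.* The algorithm need not know the kernel.

The same conclusion holds for a linear SVM in the unit ball. There, Theorem 4 shows that every list learner needs $e^{\Omega(1/\gamma^2)}$ examples in the worst case. So the DLM shares the SVM's independence of the dimension, but not its polynomial dependence on the margin.

Finally, we show that the ordering is essential. A *block* is a maximal run of consecutive rules with the same output. An SCM with data-dependent balls is a list with one block. Both examples below use noise of unequal variances, whose effect on nearest neighbors was described by Hall, Marron and Neeman (2005).

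**Theorem 6** *In the unit ball of $\mathbb R^{n+1}$, the following hold for almost every training set $S$ of size $m$.*

*(a) For $0<\gamma\le1/2$, there is a distribution, separated by a hyperplane with margin $\gamma$, on which every list over $S$ with $B$ blocks has error at least $\frac12-12B\gamma^2-me^{-n\gamma^4/2}$.*

*(b) There is a distribution, separated by a hyperplane with margin $1/4$, with the following property. Every classifier that sees the test point only through the ranking of the training examples by distance from it has error at least $\frac12-me^{-n/128}$.*

**Proof** Let $Y$ be a uniform label, and let $\xi$ be an independent uniform unit vector of $\mathbb R^n$.

(a) Take $X=(\gamma Y,\sqrt A\,\xi)$, with $A$ independent and uniform on $[0,1/2]$. By (5), all $|\langle\xi,\xi_j\rangle|$ are at most $\gamma^2$, except with probability $2me^{-n\gamma^4/2}$. In that case
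$$\big|\,\|X-x_j\|^2-(A+A_j+2\gamma^2)\,\big|\le3\gamma^2\quad\text{for all }j.$$
The union of the balls in a block then contains $X$ when $A$ is below a certain interval of length $6\gamma^2$, and excludes $X$ when $A$ is above it. The reverse holds for the union of the complements in the block, with a second such interval.

Thus the output of the list is a function of $A$, outside an event of probability at most $24B\gamma^2+2me^{-n\gamma^4/2}$. This event depends only on $(A,\xi)$, so the conditional error outside it is $1/2$.

(b) Take $X=(Y/4,\alpha_Y\xi)$, with $\alpha_{-1}=1/4$ and $\alpha_1=3/4$. Then
$$\|X-x_j\|^2-\alpha_Y^2=\alpha_{y_j}^2+\tfrac14\mathbf 1\{Y\ne y_j\}-2\alpha_Y\alpha_{y_j}\langle\xi,\xi_j\rangle.$$
Except with probability $2me^{-n/128}$, all $|\langle\xi,\xi_j\rangle|$ are at most $1/8$. The right side is then at most $23/64$ for negative training examples, and at least $27/64$ for positive ones. Within each class, the order is determined by $\langle\xi,\xi_j\rangle$. So on this event the ranking depends only on $\xi$, and the conditional error is $1/2$. ∎

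Part (b) covers the $k$-nearest neighbor rule for every $k$. It also covers nearest neighbor rules on arbitrarily relabeled subsamples, including the universally consistent rules of Hanneke et al. (2021) and Györfi and Weiss (2021). Part (a) shows that, for a small fixed margin, the SCM needs $e^{\Omega(n)}$ examples, however it is trained and however many balls it uses. On both distributions, the DLM reaches any prescribed error with a sample size and a number of balls independent of $n$.

## References

M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. *ICML*, 2006.

Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. *NIPS*, 2014.

T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27, 1967.

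S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21:269–304, 1995.

R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

Z. Goldfeld, K. Greenewald, J. Niles-Weed and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory*, 66, 2020.

L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, 22, 2021.

P. Hall, J. S. Marron and A. Neeman. Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society B*, 67:427–444, 2005.

S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss. Universal Bayes consistency in metric spaces. *Annals of Statistics*, 49, 2021.

J. A. Hartigan. *Clustering Algorithms*. Wiley, 1975.

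A. Kontorovich, S. Sabato and R. Weiss. Nearest-neighbor sample compression: efficiency, consistency, infinite dimensions. *NIPS*, 2017.

S. R. Kulkarni and S. E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory*, 41, 1995.

N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13:441–454, 1993.

M. Marchand and J. Shawe-Taylor. The set covering machine. *Journal of Machine Learning Research*, 3:723–746, 2002.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Springer, 2003.

M. Sokolova, M. Marchand, N. Japkowicz and J. Shawe-Taylor. The decision list machine. *Advances in Neural Information Processing Systems 15*, 2003.
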